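\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\floatname{algorithm}{Method}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\mt}{\mathfrak{m}_{\mathrm{time}}}
\newcommand{\Luck}{\mathrm{Luck}}
\newcommand{\Hit}{\mathrm{Hit}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\prog}{prog}
\DeclareMathOperator{\smax}{smax}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\allowdisplaybreaks

\title{Optimal Time Complexities of Parallel Stochastic Optimization\\ When Smaller Models Are Cheaper to Evaluate}
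\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The time complexity theory of parallel optimization treats the duration of a gradient computation as independent of the query point. Sparse, low-rank and sub-model training exploit exactly this dependence, and we determine how much they can gain. Suppose that a convex, $L$--smooth and $M$--Lipschitz function on $\R^d$ has an $s$--sparse minimizer in a ball of radius $R$ that contains all queries, and that worker $i$ needs $\tau_i\norm{x}_0$ seconds for a stochastic gradient at $x$. Assume that $s$ exceeds a polynomial in the iteration complexity times a logarithm. Then the minimax time over all randomized methods equals, up to universal constants, the time to train a model with
\[
D=\min\{d,\ sLR^2/\varepsilon,\ sM^2R^2/\varepsilon^2\}
\]
weights. This holds even if the sparse minimizer is unique, and a simple thresholding method attains the bound. The lower bound follows from a theorem for arbitrary point-dependent times: for product-structured sets of solutions, a method can be forced to work near any point of the \emph{convex hull} of the set. Under similar size conditions, we also find the optimal time for workers that hold only sub-models (smooth case), for low-rank solutions (smooth case and nonsmooth case), and for nonconvex problems, where a sparse global minimizer saves only a constant factor.
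\end{abstract}

\section{Introduction}

We study the stochastic optimization problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\big\{f(x):=\E_\xi[f(x;\xi)]\big\},
\end{equation}
where $x$ is the vector of weights of a model and $f(x;\xi)$ is its loss on a sample $\xi$. Our setup is as follows:
\begin{itemize}
\item[(i)] $n$ workers compute unbiased stochastic gradients of variance at most $\sigma^2$ in parallel,
\item[(ii)] worker $i$ needs $\tau_i(x)$ seconds at the point $x$,
\item[(iii)] a minimizer of $f$ is known to lie in a set $U$, typically a set of cheap models.
\end{itemize}
In the main example, $\tau_i(x)$ is proportional to the number $\norm{x}_0$ of nonzero weights, and $U$ consists of $s$--sparse vectors. Except in the nonconvex case (Section~\ref{sec:nonconvex}), $f$ is convex, $L$--smooth, and $M$--Lipschitz on a ball of radius $R$ (Definition~\ref{def:class}).

\subsection{Classical theory}

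For an accuracy $\varepsilon>0$, define
\begin{equation}\label{eq:params}
K:=\min\Big\{\sqrt{\frac{LR^2}{\varepsilon}},\frac{M^2R^2}{\varepsilon^2}\Big\},\qquad
\kappa:=\min\Big\{\frac{LR^2}{\varepsilon},\frac{M^2R^2}{\varepsilon^2}\Big\},\qquad
B:=1+\frac{\sigma^2R^2}{K\varepsilon^2}.
\end{equation}
Here $K$ and $\kappa$ are the iteration counts of gradient methods with and without acceleration, and $B$ is the batch size at which noise stops affecting $K$. If $K\ge1$, then $K\le\kappa\le K^2$. For positive times $a=(a_1,\dots,a_n)$ with sorted values $a_{(1)}\le\dots\le a_{(n)}$, let
\begin{equation}\label{eq:tstar}
t^*(a,B):=\min_{m\in[n]}\Big(\sum_{i=1}^m\frac1{a_{(i)}}\Big)^{-1}(B+m).
\end{equation}
Up to a constant, this is the time needed to collect $B$ stochastic gradients.

\citet{tyurin2023} settled the \emph{fixed computation model}, in which $\tau_i(x)\equiv\tau_i$. For zero-respecting methods, the optimal time in the convex case is $\Theta(K\,t^*(\tau,B))$. It is attained by (Accelerated) Rennala SGD, which in effect ignores the slowest workers. Later work covers time-varying speeds \citep{tyurin2025a}, random times \citep{begunov2026}, data-dependent delays \citep{dahan2026} and communication costs \citep{tyurin2025b}. In these models, a method cannot shorten a computation by its choice of the point.

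\subsection{Methods that evaluate small models}

\textbf{Sparse training.} If the support of an $s$--sparse minimizer were known, every gradient would be $d/s$ times cheaper. Good supports are often found by training a dense model and pruning it \citep{frankle2019}, while finding them beforehand has proved difficult \citep{frankle2021}. Other methods keep the model sparse and use full gradients to update its support \citep{evci2020,bungert2022}.

\textbf{Sub-model training.} In federated learning, slow workers are often given smaller models instead of being ignored \citep{diao2021,horvath2021}. The fixed computation model cannot express this strategy.

Both approaches raise the same question. \emph{How small can the evaluated models be, and what is the optimal time when a method is free to choose them?}

\section{Problem and Contribution}

\begin{table}[t]
\centering\small
\caption{Time to solve \eqref{eq:problem} when a minimizer has size at most $s$ and worker $i$ needs $\tau_i$ seconds per unit of size. Here $D=\min\{d,s\kappa\}$. The lower bounds require $K$ and $s$ to be large enough, as specified in the theorems. In the last row, $K=L\Delta/\varepsilon$ and $B=1+\sigma^2/\varepsilon$, and $d$ must also be large enough.}
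\label{tab:main}
\begin{tabular}{lll}
\toprule
\textbf{Setting} & \textbf{Time Complexity} & \textbf{Reference}\\
\midrule
Dense training & $O(K\,t^*(d\tau,B))$ & \citet{tyurin2023}\\
Support known in advance & $O(K\,t^*(s\tau,B))$ & \citet{tyurin2023}\\
\midrule
Sparse, full gradients & $\Theta(K\,t^*(D\tau,B))$ & Theorems~\ref{thm:sparse}, \ref{thm:time}\\
Sparse, sub-models, $M=\infty$ & $\Theta(K\,t^*(D\tau,Bd/D))$ & Theorem~\ref{thm:sub}\\
Low-rank $d\times d$ matrices, $\kappa\in\{K,K^2\}$ & $\Theta(K\,t^*(D\tau,B))$ & Theorem~\ref{thm:rank}\\
Nonconvex, sparse global minimizer & $\Theta(K\,t^*(d\tau,B))$ & Theorem~\ref{thm:nonconvex}\\
\bottomrule
\end{tabular}
\end{table}

We answer this question with matching bounds (Table~\ref{tab:main}). The lower bounds hold for all randomized methods, with no span or zero-respecting assumption.
\begin{itemize}
\item[(i)] \textbf{Arbitrary computation times.} If $U$ is a product of small sets and a high-dimensional ball, a method can be forced to pay the times found near any point of $\conv U$, however cheap $U$ itself is (Section~\ref{sec:general}). In the nonsmooth regime, when the times do not depend on the ball factor, this is tight up to constant factors in the time and in $\varepsilon$.
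\item[(ii)] \textbf{Critical model size.} For $s\gtrsim K^4$, up to a logarithm, the optimal time is that of training a model with $D=\min\{d,s\kappa\}$ weights (Section~\ref{sec:sparse}). Unless a method makes exponentially many queries, it must evaluate models of size $\Omega(D)$ at least $\Omega(K+\sigma^2R^2/\varepsilon^2)$ times. This is the entire oracle complexity, so a short dense phase followed by sparse training does not suffice.
\item[(iii)] \textbf{Optimal method.} Accelerated dual averaging with a fixed threshold attains the bound without knowing the $\tau_i$ (Section~\ref{sec:method}).
\item[(iv)] \textbf{Sub-models.} Suppose that $f$ is smooth, $s\gtrsim K^5(n+B+\log d)$, and a worker returns derivatives only for the weights it holds. Then sparsity does not reduce the order of the total work, but it reduces the latency of a step from $d$ to $D$ (Section~\ref{sec:sub}).
\end{itemize}
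Sections~\ref{sec:rank} and \ref{sec:nonconvex} treat low-rank and nonconvex problems. Throughout, $c$ and $C$ denote positive universal constants whose values may change between occurrences.

\section{Protocol with Point-Dependent Times}

We extend the protocol of \citet{tyurin2023}. Let $\mathbb B_R:=\{x:\norm{x}\le R\}$.

\begin{definition}[Function class]\label{def:class}
For a compact set $U\subseteq\mathbb B_R$, the class $\mathcal F(U)$ consists of the differentiable convex functions that are $L$--smooth on $\R^d$, satisfy $\norm{\nabla f}\le M$ on $\mathbb B_R$, and have a global minimizer $x^*\in U$. One of $L$ and $M$ may be infinite. A point $x$ is a \emph{solution} if $f(x)-f(x^*)\le\varepsilon$.
\end{definition}

\begin{definition}[Protocol]\label{def:protocol}
At any moment, a method may send a query $x\in\mathbb B_R$ to an idle worker $i$. The worker is then busy for $\tau_i(x)$ seconds, after which it returns $\widehat\nabla f(x;\xi)$ for a fresh sample $\xi$. On $\mathbb B_R$, this stochastic gradient is unbiased and has variance at most $\sigma^2$. At a deadline $t$, the method outputs a point of $\mathbb B_R$. All decisions are arbitrary measurable functions of the replies received so far and of internal randomness. Communication and the method's own computations take no time.
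\end{definition}

The complexity $\mt$ is the infimum of the deadlines for which some method outputs a solution with probability at least $2/3$, for every $f\in\mathcal F(U)$ and every admissible $\widehat\nabla f$. The method may know $U$, the functions $\tau_i(\cdot)$ and all parameters. Its output is free of charge and need not lie in $U$.

A worker returns the \emph{full} gradient even at a sparse point. This idealization favors sparse training, so it strengthens the lower bounds. Section~\ref{sec:sub} removes it.

\section{Lower Bound for Arbitrary Computation Times}\label{sec:general}

Split the variables as $x=(u,z)$, and split $u$ into blocks $u_1,\dots,u_J$. Consider
\begin{equation}\label{eq:product}
U=U'\times\{z\in\R^{d_z}:\norm{z}\le R/2\},\qquad U'=U_1\times\dots\times U_J\subseteq\{u:\norm{u}\le R/2\},
\end{equation}
with arbitrary compact sets $U_j$. For example, $U_j$ may require its block to be sparse, of low rank, or quantized.

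\begin{theorem}\label{thm:general}
Let $K\ge10^5$, let $U$ be as in \eqref{eq:product}, and let $\tau_i(\cdot)\ge\tau_{\min}>0$ be arbitrary. Take any $\bar u\in\conv U'$ and set
\[
\delta:=\frac{100R}{\sqrt\kappa},\qquad a_i:=\inf\{\tau_i(u,z):\ \norm{u-\bar u}\le\delta,\ (u,z)\in\mathbb B_R\}.
\]
Let $\Lambda:=\log\big(nK(2+t^*(a,B)/\tau_{\min})\big)$. If $d_z\ge K^4\Lambda$ and every $U_j$ has diameter at most $R/\sqrt{\kappa\Lambda}$, then
\[
\mt\ge c\,K\,t^*(a,B).
\]
The bound also holds for the subclass of $(\varepsilon/R^2)$--strongly convex functions.
\end{theorem}

In the proof, the block $u^*$ of the minimizer is drawn from $U'$ with mean $\bar u$. The difference $u^*-\bar u$ is then almost orthogonal to everything the method can produce. The objective contains a penalty for leaving the convex hull of $u^*$ and a small ball around $\bar u$. The method sees only the ball. Far from the ball, the penalty conceals a chain of $\Theta(K)$ directions that must be discovered one by one. Hence all useful queries are made near $\bar u$.

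The next theorem is a converse. Let $\tau_i^\varrho(x):=\inf\{\tau_i(x'):x'\in\mathbb B_R,\ \norm{x'-x}\le\varrho\}$.

\begin{theorem}\label{thm:general_upper}
Let $K=M^2R^2/\varepsilon^2\ge1$ and $\varrho=\varepsilon/(12M)$. For every compact $U\subseteq\mathbb B_R$ and arbitrary $\tau_i(\cdot)\ge\tau_{\min}>0$,
\[
\mt\le C\,K\sup_{x\in\conv U}t^*(\tau^\varrho(x),B).
\]
\end{theorem}

In this regime $\delta=100\varepsilon/M$. Suppose that the times depend only on $u$ and that the conditions of Theorem~\ref{thm:general} hold for all $\bar u$. Then the two theorems give the same expression, at radii that differ by a constant factor.

\section{Lower Bound for Sparse Training}\label{sec:sparse}

The \emph{sparse model} is given by
\[
U=\{x\in\mathbb B_R:\norm{x}_0\le s\},\qquad \tau_i(x)=\tau_i\max\{1,\norm{x}_0\},\qquad 0<\tau_1\le\dots\le\tau_n.
\]
We call $D:=\min\{d,s\kappa\}$ the \emph{critical model size}.

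\begin{theorem}\label{thm:sparse}
Let $K\ge10^5$ and $CK^4\log(nKBd)\le s\le d$. In the sparse model,
\[
\mt\ge c\,K\,t^*(D\tau,B).
\]
The bound also holds for $(\varepsilon/R^2)$--strongly convex functions, whose sparse minimizer is unique.
\end{theorem}

The underlying obstruction does not depend on how time grows with size.

\begin{corollary}\label{cor:count}
Let $K\ge C$, $Q\ge1$ and $CK^4\log(KBQ)\le s\le d$. Suppose that a sequential method always makes at most $Q$ queries, of which at most $N$ have $cD$ or more nonzero entries. If it finds a solution with probability at least $2/3$ on every instance with an $s$--sparse minimizer in $\mathbb B_R$, then $N\ge c\,(K+\sigma^2R^2/\varepsilon^2)$.
\end{corollary}

\subsection{Related work}

Trade-offs between accuracy and the sparsity of the \emph{output} are classical \citep{shalev2010,jaggi2013}. For strongly convex problems, \citet{axiotis2022} relax the sparsity by a factor of the order of the condition number. \citet{liu2020} show that such a factor is needed within a family of iterative thresholding methods. \citet{kumar2024} give a statistical obstruction to pruning at initialization. Our bounds concern the points that an \emph{arbitrary} method evaluates and how often it evaluates them. We are not aware of earlier bounds of this kind.

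The proofs use several known tools. The chain is the function of \citet{nemirovski1983}, smoothed as in \citet{woodworth2018}. Hiding the next direction behind a Bernoulli variable is due to \citet{arjevani2023}, and the conversion to time follows \citet{tyurin2023}. A convex ``wall'' that conceals a chain appears in \citet{bubeck2019}. Hiding a solution behind its mean is related to the symmetry gap of \citet{vondrak2013}. What we add is a wall that confines useful queries to an expensive point while the unique minimizer stays cheap.

\section{Minimax Optimal Method}\label{sec:method}

Method~\ref{alg:main} combines accelerated dual averaging \citep{xiao2010}, the fixed threshold of linearized Bregman iterations \citep{yin2008,bungert2022}, and the batch collection of Rennala SGD. A weight stays at zero until its accumulated gradient crosses the threshold. We write $\operatorname{soft}(w,\theta)_j:=\operatorname{sign}(w_j)(|w_j|-\theta)_+$, and $\Pi$ denotes Euclidean projection.

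\begin{algorithm}[h]
\caption{Accelerated Threshold SGD}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} number of iterations $N$, batch size $b$, parameters $\beta,R,s$
\STATE $x^0=w^0=G^0=0$
\FOR{$k=1,\dots,N$}
\STATE $\alpha_k=2/(k+1)$, \quad $y^k=(1-\alpha_k)x^{k-1}+\alpha_kw^{k-1}$
\STATE Send $y^k$ to each worker whenever it is idle; discard replies from earlier iterations
\STATE Let $g^k$ be the average of the first $b$ replies of this iteration
\STATE $G^k=G^{k-1}+kg^k$, \quad $w^k=\Pi_{\mathbb B_R}\big(\operatorname{soft}(-G^k/\beta,\ R/\sqrt s)\big)$
\STATE $x^k=(1-\alpha_k)x^{k-1}+\alpha_kw^k$
\ENDFOR
\STATE \textbf{Output:} $x^N$
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of the method}

\begin{theorem}\label{thm:method}
Consider the sparse model with $K\ge1$ and any $1\le s\le d$. Take $N=\lceil4320K\rceil$, $b=\lceil B\rceil$ and $\beta=\varepsilon N^2/(36R^2)$. Then $\E[f(x^N)]-f(x^*)\le\varepsilon/6$, and the expected number of coordinates that are ever nonzero is at most $108^2s\kappa$.
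\end{theorem}

\begin{theorem}\label{thm:time}
With these parameters, Method~\ref{alg:main} finds a solution within $CK\,t^*(D\tau,B)$ seconds with probability at least $2/3$.
\end{theorem}

Under the conditions of Theorem~\ref{thm:sparse}, we conclude that
\begin{equation}\label{eq:main}
\mt=\Theta\left(\min\Big\{d,\frac{sLR^2}{\varepsilon},\frac{sM^2R^2}{\varepsilon^2}\Big\}\times\min_{m\in[n]}\left[\Big(\frac1m\sum_{i=1}^m\frac1{\tau_i}\Big)^{-1}\Big(K+\frac{\sigma^2R^2}{m\varepsilon^2}\Big)\right]\right).
\end{equation}

\subsection{Discussion}

By \eqref{eq:main}, sparse training improves the worst-case order of the time exactly when the density $s/d$ is much smaller than $1/\kappa$. Acceleration reduces the number of steps from $\kappa$ to $K$, but it does not reduce the required model size.

For $M=\infty$ and exact gradients, the hard instances show the pattern familiar from pruning experiments. A sparse solution exists and is cheap to train once its support is given. Dense training followed by pruning also works. By strong convexity, $O(K\log K)$ accelerated steps come within $\frac12\sqrt{\varepsilon/L}$ of $x^*$, and keeping the $s$ largest weights at most doubles this distance. Yet no method with a subexponential number of queries finds a solution by evaluating only models of size $o(D)$.

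When $\kappa=K^2$, the upper bound in \eqref{eq:main} also follows from conditional gradient sliding \citep{lan2016}. When $\kappa=K$, it follows by sparsifying the iterates of SGD (see Section~\ref{sec:proof_rank}). Theorem~\ref{thm:method} also covers $K<\kappa<K^2$, and the method has no inner loop.

\section{Workers That Hold Sub-Models}\label{sec:sub}

In the \emph{sub-model protocol}, a query is a pair $(x,S)$, where $x\in\mathbb B_R$ and $S\subseteq[d]$ is a nonempty set containing $\supp x$. Worker $i$ needs $\tau_i|S|$ seconds and returns only the coordinates of $\widehat\nabla f(x;\xi)$ that lie in $S$. The set $U$ is the same as in the sparse model.

\begin{theorem}\label{thm:sub}
Let $M=\infty$, $K\ge10^5$ and $CK^5(n+B+\log d)\le s\le d$. In the sub-model protocol,
\begin{equation}\label{eq:sub}
\mt=\Theta\big(K\,t^*(D\tau,Bd/D)\big)=\Theta\left(K\min_{m\in[n]}\Big(\sum_{i=1}^m\frac1{\tau_i}\Big)^{-1}(Bd+mD)\right).
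\end{equation}
\end{theorem}

In the optimal method, every participating worker holds the current support of Method~\ref{alg:main} and a slice of the other coordinates. The assignment of slices uses the values $\tau_i$.

For one worker, \eqref{eq:sub} equals $\Theta(\tau_1dKB)$, the time of dense training, however small $s/d$ is. The gain comes entirely from parallelism: up to $Bd/D$ equal workers are useful, compared with $B$ in dense training. For instance, if $\tau_i=\sqrt i$ and $n\ge Bd/D$, the upper bound improves on dense training by a factor of order $\sqrt{d/D}$.

\section{Future Work}

Our lower bounds need $s$ to be polynomially large in $K$, and the complexity for small $s$ remains open. So do the low-rank case with $K<\kappa<K^2$ and the sub-model case with finite $M$. For arbitrary times and smooth functions, we do not know whether acceleration is possible at the resolution $\delta\asymp\sqrt{\varepsilon/L}$ of Theorem~\ref{thm:general}. Finally, our hard functions are artificial, and it would be useful to find natural assumptions that lower the critical size.

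{\small
\begin{thebibliography}{99}
\bibitem[Arjevani et al.(2023)]{arjevani2023} Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Math. Program.}, 2023.
\bibitem[Axiotis and Sviridenko(2022)]{axiotis2022} K. Axiotis, M. Sviridenko. Iterative hard thresholding with adaptive regularization: Sparser solutions without sacrificing runtime. \emph{ICML}, 2022.
\bibitem[Begunov and Tyurin(2026)]{begunov2026} G. Begunov, A. Tyurin. Do we need asynchronous SGD? On the near-optimality of synchronous methods. arXiv:2602.03802, 2026.
\bibitem[Bubeck et al.(2019)]{bubeck2019} S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, A. Sidford. Complexity of highly parallel non-smooth convex optimization. \emph{NeurIPS}, 2019.
\bibitem[Bungert et al.(2022)]{bungert2022} L. Bungert, T. Roith, D. Tenbrinck, M. Burger. A Bregman learning framework for sparse neural networks. \emph{JMLR}, 2022.
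\bibitem[Carmon et al.(2020)]{carmon2020} Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 2020.
\bibitem[Dahan et al.(2026)]{dahan2026} T. Dahan, R. Reshef, S. Goldstein, K. Y. Levy. Bringing order to asynchronous SGD: Towards optimality under data-dependent delays with momentum. arXiv:2605.02043, 2026.
\bibitem[Diao et al.(2021)]{diao2021} E. Diao, J. Ding, V. Tarokh. HeteroFL: Computation and communication efficient federated learning for heterogeneous clients. \emph{ICLR}, 2021.
\bibitem[Evci et al.(2020)]{evci2020} U. Evci, T. Gale, J. Menick, P. S. Castro, E. Elsen. Rigging the lottery: Making all tickets winners. \emph{ICML}, 2020.
\bibitem[Frankle and Carbin(2019)]{frankle2019} J. Frankle, M. Carbin. The lottery ticket hypothesis: Finding sparse, trainable neural networks. \emph{ICLR}, 2019.
\bibitem[Frankle et al.(2021)]{frankle2021} J. Frankle, G. K. Dziugaite, D. Roy, M. Carbin. Pruning neural networks at initialization: Why are we missing the mark? \emph{ICLR}, 2021.
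\bibitem[Horv\'ath et al.(2021)]{horvath2021} S. Horv\'ath, S. Laskaridis, M. Almeida, I. Leontiadis, S. Venieris, N. Lane. FjORD: Fair and accurate federated learning under heterogeneous targets with ordered dropout. \emph{NeurIPS}, 2021.
\bibitem[Jaggi(2013)]{jaggi2013} M. Jaggi. Revisiting Frank--Wolfe: Projection-free sparse convex optimization. \emph{ICML}, 2013.
\bibitem[Kumar et al.(2024)]{kumar2024} T. Kumar, K. Luo, M. Sellke. No free prune: Information-theoretic barriers to pruning at initialization. \emph{ICML}, 2024.
\bibitem[Lan and Zhou(2016)]{lan2016} G. Lan, Y. Zhou. Conditional gradient sliding for convex optimization. \emph{SIAM J. Optim.}, 2016.
\bibitem[Liu and Barber(2020)]{liu2020} H. Liu, R. F. Barber. Between hard and soft thresholding: Optimal iterative thresholding algorithms. \emph{Inf. Inference}, 2020.
\bibitem[Nemirovski and Yudin(1983)]{nemirovski1983} A. Nemirovski, D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
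\bibitem[Shalev-Shwartz et al.(2010)]{shalev2010} S. Shalev-Shwartz, N. Srebro, T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. \emph{SIAM J. Optim.}, 2010.
\bibitem[Tyurin(2025a)]{tyurin2025a} A. Tyurin. Tight time complexities in parallel stochastic optimization with arbitrary computation dynamics. \emph{ICLR}, 2025.
\bibitem[Tyurin(2025b)]{tyurin2025b} A. Tyurin. Proving the limited scalability of centralized distributed optimization via a new lower bound construction. arXiv:2506.23836, 2025.
\bibitem[Tyurin and Richt\'arik(2023)]{tyurin2023} A. Tyurin, P. Richt\'arik. Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. \emph{NeurIPS}, 2023.
\bibitem[Vondr\'ak(2013)]{vondrak2013} J. Vondr\'ak. Symmetry and approximability of submodular maximization problems. \emph{SIAM J. Comput.}, 2013.
\bibitem[Woodworth et al.(2018)]{woodworth2018} B. Woodworth, J. Wang, A. Smith, B. McMahan, N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. \emph{NeurIPS}, 2018.
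\bibitem[Xiao(2010)]{xiao2010} L. Xiao. Dual averaging methods for regularized stochastic learning and online optimization. \emph{JMLR}, 2010.
\bibitem[Yin et al.(2008)]{yin2008} W. Yin, S. Osher, D. Goldfarb, J. Darbon. Bregman iterative algorithms for $\ell_1$-minimization with applications to compressed sensing. \emph{SIAM J. Imaging Sci.}, 2008.
\end{thebibliography}}

\appendix

\section{Low-Rank Case}\label{sec:rank}

Let $x$ be a $d\times d$ matrix, measured in the Frobenius norm. Let $U=\{x\in\mathbb B_R:\rank x\le s\}$ and $\tau_i(x)=\tau_i\max\{1,\rank x\}$.

\begin{theorem}\label{thm:rank}
Let $K\ge10^5$ and $CK^4\log(nKBd)\le s\le d$. Then $\mt\ge cK\,t^*(D\tau,B)$. If $\kappa\in\{K,K^2\}$, in particular if $L=\infty$ or $M=\infty$, then also $\mt\le CK\,t^*(D\tau,B)$.
\end{theorem}

\section{Nonconvex Case}\label{sec:nonconvex}

Here $f$ is $L$--smooth, satisfies $f(0)-\inf f\le\Delta$, and has an $s$--sparse global minimizer. Queries and outputs range over $\R^d$, and a solution is a point with $\norm{\nabla f(x)}^2\le\varepsilon$. We set $K:=L\Delta/\varepsilon$ and $B:=1+\sigma^2/\varepsilon$.

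\begin{theorem}\label{thm:nonconvex}
Let $K\ge C$, $C\log(nKBd)\le s\le d$ and $d\ge CK\log(nKBd)$. With the times of the sparse model, and also in the sub-model protocol, $\mt=\Theta(K\,t^*(d\tau,B))$.
\end{theorem}

Thus dense Rennala SGD remains optimal in the nonconvex case.

\section{Proofs of the Convex Lower Bounds}

\subsection{Auxiliary lemmas}

\begin{lemma}\label{lem:tstar}
Let $t^*=t^*(a,B)$ and $\eta>0$. Then $\sum_i\lfloor t^*/a_i\rfloor\ge B$. Moreover, $t_0:=\eta t^*/(1+\eta)$ satisfies $\sum_{i:a_i\le t_0}t_0/a_i\le\eta B$.
\end{lemma}

\begin{proof}
For the minimizing $m$ in \eqref{eq:tstar}, we have $\sum_{i\le m}(t^*/a_{(i)}-1)=B$. This gives the first claim. For the second, suppose that the sum has $m\ge1$ terms and equals $Z$. Then $Z\ge m$, so $t^*\le t_0(B+m)/Z\le t_0(B/Z+1)$. Hence $Z\le\eta B$.
\end{proof}

In the next lemma, the instance is determined by random variables $V=(V_1,\dots,V_T,V_*)$. The samples $\xi$ are i.i.d.\ and independent of $V$. We write $V_{\le k}:=(V_1,\dots,V_k)$.

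\begin{lemma}\label{lem:phases}
Suppose that for every $0\le k<T$ and every query $q$ there are events $\Luck_k(q)$ and $\Hit_k(q)$. The first is determined by $V$, and the second by $V_{\le k+1}$ and the sample $\xi$ of $q$. Assume the following.
\begin{enumerate}
\item[(a)] Outside $\Luck_k(q)$, the point of $q$ is not a solution, and the reply equals $r_k^+(q,\xi,V_{\le k+1})$ on $\Hit_k(q)$ and $r_k(q,\xi,V_{\le k})$ otherwise. Here $r_k^+$ and $r_k$ are fixed maps.
\item[(b)] For every fixed $q$, we have $\Prob(\Luck_k(q)\mid V_{\le k})\le p_L(q)$ and $\Prob(\Hit_k(q)\mid V_{\le k})\le p_H(q)$.
\item[(c)] We have $\sum p_H(q)\le1/16$ over any collection of queries that can be started and finished within a time interval of length $t_0$. We have $\sum p_L(q)\le1/(8T)$ over any collection that can be started within such an interval, together with one more arbitrary query.
\end{enumerate}
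Then every method with deadline at most $Tt_0/2$ succeeds with probability at most $1/4$. In particular, $\mt\ge Tt_0/2$.
\end{lemma}

\begin{proof}
Fix the internal randomness of the method, and process simultaneous events in a fixed order. We define an \emph{ideal run} with phases $k=0,\dots,T-1$. A query started in phase $k$ is answered by $r_k^+$ on $\Hit_k$ and by $r_k$ otherwise, whenever it finishes. Phase $k$ ends when a query started in this phase returns with a hit; we then call the phase \emph{short}. If this does not happen within $t_0$ seconds, the phase ends at that time.

The history before phase $k$ depends only on $V_{\le k}$ and the samples. So do the pending replies to older queries. Continue this history for $t_0$ seconds, answering all new queries by $r_k$, and call the result the \emph{null continuation}. It coincides with the ideal run until phase $k$ ends.

Given $V_{\le k}$, each query of the null continuation is independent of the rest of $V$ and of its own sample. The same holds for its worker, its start time and its finishing time. By (b) and (c), phase $k$ is therefore short with probability at most $1/16$. Likewise, the probability that $\Luck_k$ holds for a query or an output made in phase $k$ is at most $1/(8T)$.

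By Markov's inequality, at least $T/2$ phases are short with probability at most $1/8$. So with probability at least $3/4$, the deadline falls in one of the $T$ phases and no query or output is lucky. On this event, (a) and induction over the replies show that the real run equals the ideal run, and its output is not a solution. Averaging over $V$ gives a fixed instance with success probability at most $1/4$.
\end{proof}

\subsection{The ``worst case'' function}

In this subsection $R=1$ and $K\ge10^5$. Set
\[
T=\lfloor K/10^4\rfloor,\quad \rho=\frac{50}{\sqrt\kappa},\quad \ell=20\sqrt T,\quad \alpha=\frac1{100T^{3/2}},\quad \lambda=\frac\ell\alpha=2000T^2,
\]
so that $\ell\alpha=1/(5T)$. Take $\bar u$ and $u^*$ of norm at most $1/2$, orthonormal vectors $V_1,\dots,V_T\in\R^{d_z}$, and a cone $\mathcal K$. We use two variants.
\begin{itemize}
\item \emph{Type I:} $\mathcal K=\R^{d_z}$.
\item \emph{Type II:} $\mathcal K$ is the nonnegative orthant, and the $V_t$ are standard basis vectors.
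\end{itemize}
Let $v=u^*-\bar u$, $z^*=\frac1{2\sqrt T}\sum_tV_t$, $x^*=(u^*,z^*)$ and $\bar x=(\bar u,0)$.

Let $\varphi(r)=r^2/2$ for $0\le r\le1$ and $\varphi(r)=r-1/2$ for $r>1$. Let $\mathcal N$ be the convex hull of $u^*$ and the ball of radius $\rho$ around $\bar u$. Define the \emph{chain}, the \emph{wall} and the \emph{floor} by
\begin{align*}
\Gamma(z)&=\max_{t\le T}\big(-\ell\inp{V_t}{z}-t/T\big),\\
W(u)&=24\,\varphi\big(\dist(u,\mathcal N)/\rho\big)-10,\\
\Phi(u,z)&=-\inp{v}{u-\bar u}-\inp{z^*}{z}-6.
\end{align*}
Up to a constant, $W$ is a scaled Moreau envelope of $\dist(\cdot,\mathcal N)$. Hence it is convex, $(24/\rho)$--Lipschitz and $(24/\rho^2)$--smooth.

Let $\smax(a):=\max_\theta\{\inp\theta a-\frac12\norm\theta^2\}$, where $\theta$ ranges over the probability simplex. This function is convex and nondecreasing, and its value lies in $[\max a-\frac12,\max a]$. Its gradient is the projection of $a$ onto the simplex, which is $1$--Lipschitz in $a$. An argument $a_j\le\max a-1$ is \emph{inactive}: its weight is zero, and deleting it changes neither the value nor the other weights. We define
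\begin{equation}\label{eq:F}
F(u,z)=\tfrac12\norm{x-\bar x}^2+\min_{z'\in\mathcal K}\Big\{G(u,z')+\tfrac\lambda2\norm{z-z'}^2\Big\},\qquad G=\smax(\Gamma,W,\Phi).
\end{equation}

We also need truncated versions. For $k<T$, let $\Gamma_k$ be the maximum of the first $k$ pieces of $\Gamma$ and the constant $-(k+1)/T$, and let $\Gamma_T=\Gamma$. Define $F_k$ by \eqref{eq:F} with $G_k=\smax(\Gamma_k,W)$ in place of $G$. Finally, let
\[
\prog(x):=\max\{t:|\inp{V_t}{\Pi_{\mathcal K}z}|>\alpha\},\qquad\max\emptyset:=0.
\]
We call $x=(u,z)$ \emph{aligned} if $\inp v{u-\bar u}>\rho\norm{u-\bar u}$, and \emph{near} if $\norm{u-\bar u}\le2\rho$.

\begin{lemma}\label{lem:F}
Let $\norm x\le1$ and $k=\prog(x)$.
\begin{enumerate}
\item $F$ is $1$--strongly convex and $K^2$--smooth on the whole space, and its minimizer is $x^*$. In Type I, $\norm{\nabla F(x)}\le\sqrt\kappa$.
\item If $k<T$, then $F(x)-F(x^*)>3$, $\nabla F(x)=\nabla F_{k+1}(x)$, and $\norm{\nabla F(x)-\nabla F_k(x)}^2\le10^4K$.
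\item If $x$ is not aligned, then $W(u)$ and $\nabla W(u)$ are the same as for $u^*=\bar u$.
\item Let $x$ be neither aligned nor near. Then $F(x)-F(x^*)>3$. If $k<T$, then $\nabla F(x)=\nabla F_k(x)$. In Type II, $\nabla F(x)=\nabla F_j(x)$ for all $0\le j\le T$.
\end{enumerate}
\end{lemma}

\begin{proof}
(\textbf{Step 1}: regularity) The function $G$ is jointly convex and $\ell$--Lipschitz in $z'$. In $u$ it is smooth with constant $24/\rho^2+(24^2/\rho^2+1)=0.24\kappa+1$. The minimum in \eqref{eq:F} is therefore convex. Freezing its minimizer $z'$ gives a quadratic upper bound that is exact at the given point. Hence $F$ is smooth with constant $1+\max\{0.24\kappa+1,\lambda\}\le K^2$, and
\begin{equation}\label{eq:grad}
\nabla F(x)=x-\bar x+\big(\nabla_uG(u,z'),\ \lambda(z-z')\big).
\end{equation}
The optimality condition reads $z'=\Pi_{\mathcal K}(z-g/\lambda)$ with $\norm g\le\ell$, so
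\[
z'\in\mathcal Z:=\{z''\in\mathcal K:\norm{z''-\Pi_{\mathcal K}z}\le\alpha\}.
\]
In Type I, this gives $\norm{\nabla F(x)}\le\frac32+24/\rho+\ell\le\sqrt\kappa$.

Formula \eqref{eq:grad} and the inclusion in $\mathcal Z$ hold for every $F_j$ as well. Therefore $\nabla F(x)=\nabla F_j(x)$ whenever $G$ and $G_j$ have equal values and equal $u$--gradients on $\{u\}\times\mathcal Z$. On this set, $-9\le\Phi\le-3$.

(\textbf{Step 2}: the minimizer) At $x=x^*$, we have $W=-10$, and $\Gamma\le-10+\ell\alpha-1/T\le-10$ on $\mathcal Z$. So only $\Phi$ is active. The minimum is attained at $z'=z^*+z^*/\lambda\in\mathcal Z$, and \eqref{eq:grad} gives $\nabla F(x^*)=(v,z^*)-(v,z^*)=0$. Choosing $z'=z^*$ in \eqref{eq:F} shows that $F(x^*)\le-6$.

(\textbf{Step 3}: the chain) Let $k<T$. On $\mathcal Z$, each piece $t>k$ of $\Gamma$ is within $2\ell\alpha=2/(5T)$ of $-t/T$. Thus these pieces are negative, and piece $k+1$ exceeds both the later pieces and $-(k+2)/T$. It follows that on $\mathcal Z$,
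\[
\Gamma=\Gamma_{k+1}\ge-2,\qquad|\Gamma-\Gamma_k|\le2\ell\alpha.
\]
So $\Phi$ is inactive, $\nabla F(x)=\nabla F_{k+1}(x)$, and $F(x)\ge-5/2$.

Let $z'$ and $z''$ be the minimizers for $F$ and $F_k$. The $z$--parts of the two gradients differ by $\lambda\norm{z'-z''}\le2\ell$. The weights of $W$ differ by at most $|\Gamma(z')-\Gamma_k(z'')|\le4\ell\alpha\le1/T$. Hence the $u$--parts differ by at most $24/(\rho T)\le0.48K/T\le10^4$. Finally, $4\ell^2+10^8\le10^4K$.

(\textbf{Step 4}: the wall) Let $x$ not be aligned. If $\norm{u-\bar u}\le\rho$, then $u\in\mathcal N$. Otherwise, let $e=(u-\bar u)/\norm{u-\bar u}$. Both the ball and $u^*$ lie in the half-space $\{u':\inp e{u'-\bar u}\le\rho\}$, so the projection of $u$ onto $\mathcal N$ is $\bar u+\rho e$. This proves item 3.

If $x$ is also not near, then $W(u)\ge2$, so $F(x)\ge3/2$ and every nonpositive argument of $\smax$ is inactive. If $k<T$, the functions $\Gamma$ and $\Gamma_k$ differ on $\mathcal Z$ only where both are negative. In Type II, $\Gamma$ and all $\Gamma_j$ are negative on all of $\mathcal K$. The last observation of Step 1 now gives item 4.
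\end{proof}

\textbf{The oracle.} Let $\xi\sim\mathrm{Bernoulli}(p)$ with $1/p=1+(B-1)/10^4$, so that $p\le10^4/B$. If $k=\prog(x)<T$, let
\begin{equation}\label{eq:oracle}
\widehat\nabla F(x;\xi)=\nabla F_k(x)+\frac\xi p\big(\nabla F(x)-\nabla F_k(x)\big).
\end{equation}
If $\prog(x)=T$, let $\widehat\nabla F=\nabla F$. This estimator is unbiased, and its variance is at most $10^4K(1/p-1)=K(B-1)$.

For general $R$, take $f(x)=\varepsilon F(x/R)$ and scale the oracle accordingly. Its variance is at most $K(B-1)\varepsilon^2/R^2=\sigma^2$. Since $K^2\le LR^2/\varepsilon$ and $\sqrt\kappa\le MR/\varepsilon$, the function $f$ is $L$--smooth and $(\varepsilon/R^2)$--strongly convex. In Type I, it is also $M$--Lipschitz on $\mathbb B_R$. We may therefore set $R=1$ in the rest of this section.

\subsection{Proof of Theorem~\ref{thm:general}}

(\textbf{Step 1}: the instance) We use Type I. Since $\bar u_j\in\conv U_j$, there is a random vector $V_*=u^*\in U'$ with independent blocks and mean $\bar u$. Let $V_1,\dots,V_T$ be independent uniform sign vectors, normalized to unit length, on disjoint fixed sets of $\lfloor d_z/T\rfloor$ coordinates. Then $x^*\in U$, so $f\in\mathcal F(U)$.

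(\textbf{Step 2}: the replies) Let $\Luck_k(x)$ be the event that $x$ is aligned or $|\inp{V_t}z|>\alpha$ for some $t>k$. Let $\Hit_k(x)$ be the event that $x$ is near and $\xi=1$.

Outside $\Luck_k(x)$, the index $k'=\prog(x)$ is at most $k$ and is determined by $x$ and $V_{\le k}$. By items 2 and 3 of Lemma~\ref{lem:F}, $x$ is not a solution, and the reply is a function of $(x,\xi,V_{\le k'+1})$. If $\xi=0$ or $x$ is not near, the reply is $\nabla F_{k'}(x)$, by \eqref{eq:oracle} and item 4. This verifies (a) in Lemma~\ref{lem:phases}.

(\textbf{Step 3}: the time) Let $\nu$ be the largest diameter of the sets $U_j$. By Hoeffding's inequality, a fixed $x$ is aligned with probability at most $\exp(-2\rho^2/\nu^2)$. Similarly, $\Prob(|\inp{V_t}z|>\alpha)\le2\exp(-\lfloor d_z/T\rfloor\alpha^2/2)$. By the assumptions on $\nu$ and $d_z$, we can take $p_L=(1+2T)e^{-5\Lambda}$. We take $p_H(x)=p$ if $x$ is near, and $p_H(x)=0$ otherwise.

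Let $\eta=10^{-6}$ and $t_0=\eta t^*(a,B)/(1+\eta)$. Since $2\rho=\delta$, a near query takes worker $i$ at least $a_i$ seconds. By Lemma~\ref{lem:tstar}, at most $\eta B$ near queries start and finish in an interval of length $t_0$. So $\sum p_H\le10^4\eta\le1/16$.

The number of queries started in the interval, plus one, is at most $n(2+t^*(a,B)/\tau_{\min})\le e^\Lambda$. Since $e^\Lambda\ge K$, we get $\sum p_L\le1/(8T)$. Lemma~\ref{lem:phases} yields $\mt\ge Tt_0/2\ge cK\,t^*(a,B)$. \qed

\subsection{Proofs of Theorem~\ref{thm:sparse} and Corollary~\ref{cor:count}}\label{sec:proof_sparse}

Let
\[
J=\lfloor s/2\rfloor,\qquad h=\big\lfloor\min\{d/s,\ \kappa/10^5\}\big\rfloor\ge1,\qquad D_0=Jh/2=\Theta(D).
\]
Take $J$ groups of $h$ coordinates each; in total they have at most $d/2$ coordinates. In group $j$, let $U_j$ consist of the $h$ basis vectors multiplied by $1/(2\sqrt J)$. Let $z$ consist of $J$ further coordinates. Put all remaining coordinates in one more block of $u$, with the set $\{0\}$. The resulting set \eqref{eq:product} contains only $s$--sparse vectors, and $\nu^2\le1/(2J)$.

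Let $\bar u$ equal $1/(2h\sqrt J)$ on all $Jh$ grouped coordinates and zero elsewhere. Then $\bar u\in\conv U'$ and $\norm{\bar u}^2=1/(4h)$. If $\norm x_0<D_0$, then more than half of the grouped coordinates of $x$ vanish, so
\begin{equation}\label{eq:dense}
\norm{u-\bar u}^2>\frac1{8h}\ge\frac{10^4}\kappa=\delta^2.
\end{equation}
Hence $D_0\tau_i\le a_i\le d\tau_i$ in Theorem~\ref{thm:general}. Since $\tau_{\min}=\tau_1$ and $t^*(a,B)\le d\tau_1(B+1)$, we have $\Lambda\le C\log(nKBd)$. The assumption on $s$ gives $J\ge K^4\Lambda\ge\kappa\Lambda$, which is all that Theorem~\ref{thm:general} requires. This proves Theorem~\ref{thm:sparse}.

For the corollary, take one worker that needs $1/Q$ seconds if $\norm x_0<D_0$, and one second otherwise. By \eqref{eq:dense}, $a_1=1$, so $t^*(a,B)=B+1$ and $\Lambda\le C\log(KBQ)$. The method finishes within $N+1$ seconds. Thus $N+1\ge cKB$, and the claim follows for $K\ge C$. \qed

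\subsection{Proof of the lower bound in Theorem~\ref{thm:sub}}

(\textbf{Step 1}: the instance) We use Type II, which is admissible because $M=\infty$. Let $u$ consist of the $Jh$ grouped coordinates above, with the same $\bar u$. Let the blocks of $u^*$ be independent and uniform on the sets $U_j$. Let $z$ consist of all the other $d_z\ge d/2$ coordinates. Take $V_t=e_{j_t}$, where $j_1,\dots,j_T$ are drawn uniformly without replacement.

Then $\norm{x^*}_0=J+T\le s$. Given $V_{\le k}$, each later index $j_t$ is uniform on at least $d/4$ coordinates.

(\textbf{Step 2}: the replies) Let $\Luck_k(x,S)$ be the event that $x$ is aligned, or that $x$ is near and $z_{j_t}>\alpha$ for some $t>k$. Let $\Hit_k(x,S)$ be the event that $x$ is near, $\xi=1$ and $j_{k+1}\in S$. Assume that $\Luck_k$ fails.

If $x$ is not near, items 3 and 4 of Lemma~\ref{lem:F} show that it is not a solution and that the reply does not depend on $V$. If $x$ is near, then $\prog(x)\le k$, so $x$ is not a solution and the reply depends on $V$ only through $V_{\le k+1}$. It can depend on $V_{k+1}$ only if $\xi=1$. Moreover, exchanging two coordinates of $z$ outside $S\cup\{j_1,\dots,j_k\}$ changes neither $x$ nor the returned coordinates. So the reply is the same for all values $j_{k+1}\notin S$. This verifies (a).

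(\textbf{Step 3}: the time) Let $\eta=10^{-6}$ and $t_0=\eta\,t^*(D_0\tau,Bd/D_0)/(1+\eta)$. We take $p_H=4p|S|/d$ for near queries and $p_H=0$ otherwise. By \eqref{eq:dense}, near queries have $|S|\ge D_0$. By Lemma~\ref{lem:tstar}, those that start and finish in an interval of length $t_0$ satisfy
\[
\sum|S|\le\sum_{i:D_0\tau_i\le t_0}\frac{t_0}{\tau_i}\le\eta Bd.
\]
So $\sum p_H\le4\cdot10^4\eta\le1/16$.

At most $\alpha^{-2}$ coordinates of $z$ exceed $\alpha$. Hence we can take
\[
p_L=\exp(-10^4J/\kappa)+\frac{4T}{\alpha^2d}\,\mathbf 1[x\text{ is near}].
\]
Counting the extra query, at most $4nBd$ queries start in the interval, and at most $n+1+Bd/D_0$ of them are near. Since $D_0\ge s/6$, the assumption on $s$ gives
\[
\sum p_L\le4nBd\,e^{-10^4J/\kappa}+K^4\Big(\frac{n+1}d+\frac B{D_0}\Big)\le\frac1{8T}.
\]
Lemma~\ref{lem:phases} and $D_0=\Theta(D)$ finish the proof. \qed

\section{Proofs of the Convex Upper Bounds}

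\subsection{Proof of Theorem~\ref{thm:method}}

(\textbf{Step 1}: convergence) The point $w^k$ minimizes $\inp{G^k}w+\psi(w)$ over $\mathbb B_R$, where
\[
\psi(w)=\beta\Big(\tfrac12\norm w^2+\tfrac R{\sqrt s}\norm w_1\Big).
\]
Since $x^*$ is $s$--sparse, $\psi(x^*)\le\frac32\beta R^2$. Let $m_k$ be the minimal value and $\Delta_k=\norm{w^k-w^{k-1}}$. Strong convexity gives $m_k\ge m_{k-1}+k\inp{g^k}{w^k}+\frac\beta2\Delta_k^2$. Also $m_0=0$ and $m_k\le\inp{G^k}{x^*}+\psi(x^*)$. Therefore
\begin{equation}\label{eq:regret}
\sum_{j\le k}j\inp{g^j}{w^j-x^*}\le\tfrac32\beta R^2-\tfrac\beta2\sum_{j\le k}\Delta_j^2.
\end{equation}

Let $A_k=k(k+1)/2$ and $e_k=f(x^k)-f(x^*)$, so that $\alpha_k=k/A_k$. Since $\norm{x^k-y^k}=\alpha_k\Delta_k$, the error of linearizing $f(x^k)$ at $y^k$ is at most $\min\{\frac L2\alpha_k^2\Delta_k^2,\ 2M\alpha_k\Delta_k\}$. By convexity,
\[
A_ke_k\le A_{k-1}e_{k-1}+k\inp{\nabla f(y^k)}{w^k-x^*}+\min\{L\Delta_k^2,\ 2Mk\Delta_k\}.
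\]
If $K^2=LR^2/\varepsilon$, then $L\le\beta/4$. Otherwise $M^2=K\varepsilon^2/R^2$. In both cases, the minimum is at most $\frac\beta4\Delta_k^2+4k^2K\varepsilon^2/(\beta R^2)$.

The computation times do not depend on the current samples. So the error $\chi^k=\nabla f(y^k)-g^k$ has conditional mean zero, and $\E\norm{\chi^k}^2\le\sigma^2/b\le K\varepsilon^2/R^2$. Moreover,
\[
k\inp{\chi^k}{w^k-x^*}\le k\inp{\chi^k}{w^{k-1}-x^*}+\frac{k^2}\beta\norm{\chi^k}^2+\frac\beta4\Delta_k^2.
\]
Summing these bounds and using \eqref{eq:regret}, we get for all $k\le N$,
\begin{equation}\label{eq:rate}
A_k\E e_k\le\frac32\beta R^2+\frac{5N^3K\varepsilon^2}{\beta R^2}=\frac{\varepsilon N^2}{24}+180NK\varepsilon\le\frac{\varepsilon N^2}{12}.
\end{equation}
In particular, $\E e_N\le\varepsilon/6$.

(\textbf{Step 2}: the support) A coordinate $j$ can become nonzero only if $\sum_{k\le N}k|g^k_j|>\beta R/\sqrt s$. By the triangle inequality, the number $Z$ of such coordinates satisfies
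\[
Z\le\frac s{\beta^2R^2}\Big(\sum_{k\le N}k\norm{g^k}\Big)^2.
\]
Write $\norm X_{L^2}=(\E\norm X^2)^{1/2}$ and $\gamma=\sqrt\kappa\,\varepsilon/R$. We claim that $k\norm{\nabla f(y^k)}_{L^2}\le2N\gamma$ for all $k\le N$.

If $\kappa=M^2R^2/\varepsilon^2$, then $\gamma=M$ and the claim is clear. Otherwise, $\gamma=\sqrt{L\varepsilon}$ and $LR=K\gamma$. For $k=1$, we have $\norm{\nabla f(0)}\le LR$. For $k\ge2$, we have $\norm{\nabla f(y^k)}\le\sqrt{2Le_{k-1}}+2LR\alpha_k$, and \eqref{eq:rate} gives $\E e_{k-1}\le\varepsilon N^2/(3k^2)$. Hence $k\norm{\nabla f(y^k)}_{L^2}\le N\gamma+4K\gamma\le2N\gamma$, as claimed.

Since $\norm{\chi^k}_{L^2}\le\gamma$, Minkowski's inequality gives
\[
\E Z\le\frac{s(3N^2\gamma)^2}{\beta^2R^2}=108^2s\kappa. \tag*{\qed}
\]

\subsection{Proofs of Theorem~\ref{thm:time} and of the upper bound in Theorem~\ref{thm:sub}}

By Markov's inequality, with probability at least $2/3$ the point $x^N$ is a solution and all queries have at most $CD$ nonzero entries. We work on this event. Let $t^*=t^*(CD\tau,B)$. Within $2t^*$ seconds from the start of an iteration, every worker with $CD\tau_i\le t^*$ finishes its old query and at least $\lfloor t^*/(CD\tau_i)\rfloor$ new ones, unless the iteration has already ended. By Lemma~\ref{lem:tstar}, this gives at least $\lceil B\rceil$ replies. So the total time is at most $2Nt^*$, which proves Theorem~\ref{thm:time}.

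In the sub-model protocol, partition $[d]$ into $\lceil d/D\rceil$ slices of size at most $\lceil D\rceil$. In iteration $k$, make $b$ queries $(y^k,P\cup\supp y^k)$ for each slice $P$, and average their coordinates in $P$. The assembled vector $g^k$ is unbiased. Its variance is at most $\sigma^2/b$, because variances add over slices. Thus Theorem~\ref{thm:method} applies.

There are at most $4Bd/D$ queries per iteration. On the same event as above, each takes worker $i$ at most $CD\tau_i$ seconds. By Lemma~\ref{lem:tstar}, they can be scheduled within $t^*(CD\tau,4Bd/D)=O(t^*(D\tau,Bd/D))$ seconds. \qed

\subsection{Proof of Theorem~\ref{thm:general_upper}}

Run projected SGD on $\conv U$ for $N=\lceil288K\rceil$ steps with batch size $\lceil B\rceil$. At the iterate $x^k$, worker $i$ evaluates a point $x'\in\mathbb B_R$ with $\norm{x'-x^k}\le\varrho$ and $\tau_i(x')\le2\tau_i^\varrho(x^k)$. By Lemma~\ref{lem:tstar}, the batch can be scheduled within $2t^*(\tau^\varrho(x^k),B)$ seconds. Every such $x'$ satisfies
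\[
f(x^k)-f(x^*)\le\inp{\nabla f(x')}{x'-x^*}+M\varrho\le\inp{\nabla f(x')}{x^k-x^*}+\varepsilon/6.
\]
The batch average has $\E\norm{g^k}^2\le M^2+\sigma^2/B\le2M^2$. With stepsize $\sqrt2R/(M\sqrt N)$, the usual telescoping of $\norm{x^k-x^*}^2$ gives
\[
\frac1N\sum_k\E\inp{g^k}{x^k-x^*}\le\frac{2\sqrt2MR}{\sqrt N}\le\frac\varepsilon6.
\]
So the averaged iterate has expected error at most $\varepsilon/3$, and Markov's inequality finishes the proof. \qed

\section{Proof for the Low-Rank Case}\label{sec:proof_rank}

Place the coordinates of Section~\ref{sec:proof_sparse} on the diagonal, and add all off-diagonal entries to the block with the set $\{0\}$. On the $Jh\times Jh$ principal submatrix of the grouped coordinates, $\bar u$ is a multiple of the identity. If $\rank x<D_0$, the corresponding submatrix of $x$ has rank below $Jh/2$, and the Eckart--Young theorem gives \eqref{eq:dense}. The lower bound follows as before.

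Let $\kappa=K$, so that $K=M^2R^2/\varepsilon^2$. Each $x\in\conv U$ is the mean of a distribution on $U$. The average of $\lceil R^2/\varrho^2\rceil$ independent draws has mean squared distance at most $\varrho^2$ from $x$ (Maurey's argument). Hence $\tau_i^\varrho(x)\le CD\tau_i$, and Theorem~\ref{thm:general_upper} applies.

Let $\kappa=K^2$, so that $K^2=LR^2/\varepsilon$. We use stochastic conditional gradient sliding \citep[Section 3]{lan2016}. For an $L$--smooth convex function on a compact convex set of diameter at most $2R$, it reaches expected error $\varepsilon/3$ in $O(K)$ rounds. Each round averages $O(B)$ stochastic gradients at one point. In total, the method minimizes $O(K^2)$ linear functions over the set, and every query is a convex combination of their minimizers and the starting point.

Apply this method to $\conv U$, starting at $0$ and choosing the linear minimizers in $U$. All queries then have rank at most $CD$. Lemma~\ref{lem:tstar} and Markov's inequality finish the proof. \qed

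\section{Proof for the Nonconvex Case}

For the upper bound, run dense Rennala SGD \citep{tyurin2023} with accuracy $\varepsilon/3$ and output a uniformly random iterate. For the lower bound, it suffices to consider full gradients, since a sub-model query is no faster and returns less. We use a chain in the spirit of \citet{carmon2020}, modified so that the next link is visible only near a dense point.

(\textbf{Step 1}: the function) Write $x=(u,z_1,\dots,z_T)$, where each $z_t$ has $\lfloor d/(2T)\rfloor$ coordinates and $T=\lfloor cK\rfloor$ is fixed in Step 3. Let $\bar u$ be a constant vector of norm $4$. If $\norm{u-\bar u}<2$, then $\norm x_0\ge3d/8$. Let $V_1,\dots,V_T$ be independent uniform sign vectors normalized to unit length, one for each block.

Let $\omega=1$ on $[0,1]$, $\omega(r)=\cos^2(\pi(r-1)/2)$ on $[1,2]$, and $\omega=0$ on $[2,\infty)$. Put $\psi_0=1$ and
\[
\psi_t=\omega(4\norm{z_t-V_t}),\qquad \zeta_t=\sum_{j>t}\psi_j,\qquad \eta_t=1-e^{-\norm{z_t-V_t}^2},\qquad P=\sum_{t=1}^T\psi_{t-1}\eta_t\,\omega(\zeta_t).
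\]
Note that $\norm{\nabla\psi_t}^2=16\pi^2\psi_t(1-\psi_t)$. With $H(z)=\varphi((\norm z-2)_+)$, define
\[
F=8\varphi(\norm{u-\bar u})+\sum_{t=1}^T\big(H(z_t)-2\psi_t\big)+\omega(\norm{u-\bar u})\,P.
\]

Only the indices in the final segment $I=\{t:\zeta_t\le2\}$ contribute to $P$ and its derivatives. We have $\sum_{t\in I}\psi_{t-1}\le4$, and therefore $\sum_{t\in I}\norm{\nabla\psi_{t-1}}^2\le C$. Also $\norm{\nabla\zeta_t}\le C$ for $t\in I$. Hence $0\le P\le4$ and $\norm{\nabla P}\le C$.

Now take the one-sided second derivative of $P$ in a unit direction $e=(e_1,\dots,e_T)$. The second derivative of each $\zeta_t$ is bounded by $C$, because its summands depend on different blocks. Group the terms by whether $\psi_{t-1}$ is differentiated zero, one or two times. The three groups are bounded in absolute value by
\[
C\sum_{t\in I}\psi_{t-1},\qquad C\sum_{t\in I}\norm{\nabla\psi_{t-1}}\norm{e_{t-1}},\qquad C\sum_t\norm{e_t}^2,
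\]
and each bound is at most $C$. So $P$ and $F$ are $C$--smooth.

(\textbf{Step 2}: large gradients) We show that $\psi_T=0$ implies $\norm{\nabla F}>e^{-16}$. Suppose that this fails. If $\norm{u-\bar u}>1$, then $\norm{\nabla_uF}\ge8-2\pi>1$. So $\omega(\norm{u-\bar u})=1$.

View $F$ as a function of the quantities $\psi_t$ and $\eta_t$. Its partial derivative in $\psi_t$ is at most $-1$, since $\omega$ is nonincreasing. Thus $\nabla_{z_t}F$ is the sum of $\nabla H(z_t)$ and a nonnegative multiple of $z_t-V_t$. The latter has norm at least $\norm{\nabla\psi_t}+\psi_{t-1}\omega(\zeta_t)\norm{\nabla\eta_t}$. The two summands have a nonnegative inner product, because $\nabla H(z_t)\ne0$ only if $\norm{z_t}>2$. So $\norm{\nabla_{z_t}F}$ is at least the norm of each.

Let $k<T$ be the last index with $\psi_k>1/2$. Then
\[
\zeta_{k+1}\le\sum_{j>k}\frac{\norm{\nabla\psi_j}^2}{8\pi^2}\le\norm{\nabla F}^2\le1,\qquad r:=\norm{z_{k+1}-V_{k+1}}\ge\frac14.
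\]
If $r\le4$, then $\norm{\nabla F}\ge re^{-r^2}\ge4e^{-16}$. If $r>4$, then $\norm{\nabla H(z_{k+1})}=1$. Both cases give a contradiction.

(\textbf{Step 3}: a sparse global minimizer) Let $V_*$ be an independent uniform sign vector on $s$ fixed coordinates, normalized to unit length. Put
\[
x^*=4\sqrt T\,V_*,\qquad \vartheta=\omega(\norm{x-x^*}/\sqrt T),\qquad \widetilde F=F-\vartheta\,(F+3T).
\]
Since $F\ge-2T$, the $s$--sparse point $x^*$ is a global minimizer of $\widetilde F$, and $\widetilde F(0)-\widetilde F(x^*)\le39T$. On the support of $\vartheta$, we have $|F+3T|\le CT$ and $\norm{\nabla F}\le C\sqrt T$. The function $\vartheta$ is $(C/\sqrt T)$--Lipschitz and $(C/T)$--smooth. So $\widetilde F$ is $C_1$--smooth for a universal $C_1$.

Take $f(x)=(L\mu^2/C_1)\widetilde F(x/\mu)$ with $\mu=C_1e^{16}\sqrt\varepsilon/L$, and $T=\lfloor K/(39C_1e^{32})\rfloor$. Then $f$ belongs to the class, and its solutions correspond to the points with $\norm{\nabla\widetilde F}\le e^{-16}$.

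(\textbf{Step 4}: the oracle and the time) Let $k'$ be the last index with $\psi_{k'}>0$. If $\vartheta>0$ or $k'=T$, the oracle is exact. Otherwise, $\nabla\widetilde F=\nabla F$ depends on $V_{k'+1},\dots,V_T$ only through the term $\omega(\norm{u-\bar u})\psi_{k'}\eta_{k'+1}$. The oracle multiplies the gradient of this term, whose norm is at most $C$, by $\xi/p$, where $\xi\sim\mathrm{Bernoulli}(p)$. After scaling, the variance is at most $C\varepsilon(1/p-1)$. This is at most $\sigma^2$ for some $p\le C/B$.

Let $\Luck_k(x)$ be the event that $\vartheta>0$ or $\psi_t>0$ for some $t>k$. Let $\Hit_k(x)$ be the event that $\xi=1$ and $\norm{u-\bar u}<2$. By Step 2 and the form of the oracle, condition (a) of Lemma~\ref{lem:phases} holds.

Luck requires a hidden sign vector to have cosine above $1/2$ with a fixed vector. By Hoeffding's inequality, we can take $p_L=e^{-s/8}+Te^{-\lfloor d/(2T)\rfloor/8}$. A query that can hit takes worker $i$ at least $3d\tau_i/8$ seconds. For $t_0=c\,t^*(d\tau,B)$, Lemma~\ref{lem:tstar} gives $\sum p_H\le1/16$. At most $CnBd$ queries start in an interval of length $t_0$, so the assumptions on $s$ and $d$ give $\sum p_L\le1/(8T)$. Lemma~\ref{lem:phases} yields $\mt\ge cK\,t^*(d\tau,B)$. \qed

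\end{document}
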